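# Exact worst-case errors of smooth, uniformly ergodic adaptive MCMC, and a reweighting of its output

Claude

*Autonomous unpublished manuscript*

**Summary**

Richardson, Bottolo and Rosenthal (2011) proved ergodicity and a weak law of large numbers for adaptive scanning samplers on compact spaces, when the $n$th change of the parameter is at most $b_n\to0$. This paper determines the worst-case error in both statements. We assume that the kernels are simultaneously uniformly ergodic and continuously differentiable in a parameter confined to a compact convex set, and that $B_n=b_1+\dots+b_n\to\infty$. Over all adaptation rules, the largest total variation error is $(\tau+o(1))b_n$, provided $b_{n+1}/b_n\to1$. The largest bias of the average of a bounded function is $(\kappa+o(1))B_n/n$. Both constants are identified, and $\kappa$ also gives the exact worst-case almost sure rate when adaptation dominates the Monte Carlo error. If $\kappa>0$, a centred central limit theorem for the plain average can hold for all rules only if $B_n=o(\sqrt n)$. Reweighting the same run overcomes this restriction. If the parameter acts only through the law of recorded random choices, with a Lipschitz log-density, the weighted average converges at rate $n^{-1/2}$ whenever $b_n=o((\log n)^{-3/2})$. It is asymptotically normal if, in addition, the average asymptotic variance of the kernels used tends to a constant.

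*Keywords and Phrases:* Adaptive MCMC scanning, bias, importance weights, law of the iterated logarithm, Poisson equation, weak KAM theory.

## 1. INTRODUCTION

In a regression with thousands of responses, a sampler cannot afford to update every response equally often. Richardson, Bottolo and Rosenthal (2011), hereafter RBR, let the selection probabilities and the proposal scales evolve with the run. Their Theorem 1 justifies this under compactness and continuity conditions, together with a deterministic bound $b_n\to0$ on the changes of the parameter. It states that the law of the chain tends to the target, and that averages of bounded functions converge in probability. It does not say how large either error is. The question has practical weight, because the steps of size $m^{-1/2}$ that RBR use for their proposal scales fall just outside the range of the standard central limit theorems.

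In this paper, we replace both conclusions by asymptotic equalities for the worst case over all adaptation rules. We need one further kind of assumption: the kernel must be differentiable in the parameter, which ranges over a convex set. This is true of the RBR sampler. The equalities hold for each fixed family of kernels, so they do not rest on specially built counterexamples. We also bound the almost sure error, with constants that are sharp when either the adaptation or the Monte Carlo noise dominates.

These results show that slowly decreasing steps can spoil the plain average. We therefore go on to remove the leading error by weights that need no further simulation and no further evaluation of the target. For samplers with the structure of RBR's, this extends the rate $n^{-1/2}$ from steps of order $n^{-1/2}$ to all steps $o((\log n)^{-3/2})$.

## 2. ERROR BOUNDS FOR ADAPTIVE SAMPLERS

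### 2.1. *Convergence and rates*

RBR build on the coupling theory of Roberts and Rosenthal (2007). Łatuszyński *et al.* (2013) and Chimisov *et al.* (2018) give ergodicity results for adaptive selection probabilities beyond the compact case. These results are qualitative.

Quantitative work mostly relies on the martingale decomposition of Andrieu and Moulines (2006), which we also use. It bounds the error of an average by a multiple of $n^{-1/2}+B_n/n$. Laitinen and Vihola (2024) give a recent account for uniformly ergodic kernels. They prove a strong law, and a central limit theorem when the total adaptation is $o(\sqrt n)$ and the conditional variances stabilise. Andrieu and Atchadé (2007) give upper bounds on the distance between an adaptive chain and its non-adaptive limit. Hofstadler *et al.* (2024) obtain almost sure rates, at best $n^{-1/2}(\log n)^{1/2+\epsilon}$, for algorithms that adapt increasingly rarely.

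Less is known about lower bounds. Atchadé and Wang (2015) show by an example that the order $1/n$ is attained for an importance resampling algorithm. The lower bounds of Brown and Rosenthal (2024) come from the tails of the target and hold for every rule, so they do not measure the cost of adapting. The closest work is that of Lauand and Meyn (2024), who identify a bias of the order of the step size for a given stochastic approximation recursion with Markovian noise. We instead maximise over all rules, which leads to a control problem. We know of no published identification of the resulting constants.

### 2.2. *Borrowed ideas*

Our formula for $\kappa$ has the form of the min-max formula for Mañé's critical value (Contreras *et al.*, 1998). The duality in Step 5 below is the usual argument of that theory, in which a Lipschitz subsolution is built and then smoothed.

Likelihood ratios over a recent window are used in off-policy evaluation, where Hu and Wager (2023) obtain polynomial rates slower than $n^{-1/2}$. Theorem 2(c) is the analogue of their bound. What we add is the choice of the reference policy, namely the sampler frozen at the start of each window. Under a logarithmic condition on the steps, this choice recovers the rate $n^{-1/2}$ with no increase in asymptotic variance.

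## 3. MCMC ALGORITHM

### 3.1. *Adaptive scanning*

Write $U_n$ for the state and $V_n$ for the adaptive parameter. One iteration of a scanning sampler first draws a sequence of updates from a finite list, with positive probabilities that are continuously differentiable in the parameter. Each update is either a fixed kernel preserving the target, or a Gaussian random walk Metropolis step on a coordinate confined to a bounded interval. The standard deviations of these steps are components of the parameter, and lie in compact subintervals of $(0,\infty)$.

Once its temperatures are frozen, the RBR sampler is of this kind. Its walks run on log and logit scales, and its restrictions (8) and (10)–(12) supply the bounds.

Call the chosen sequence, together with the Gaussian increments, the *innovation* $\xi_n$. An increment longer than the relevant interval is always rejected, so we record all such increments by one symbol. The innovation has a density $p_{V_{n-1}}(\xi)$ with respect to a finite measure $\lambda$. Given $\xi_n$, the move from $U_{n-1}$ to $U_n$ follows a kernel $K_{\xi_n}$ that does not involve the parameter.

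### 3.2. *Weighting the output*

Fix deterministic integer lags $0\le L_k\le k$, and define

$$
W_k=\prod_{i=k-L_k+1}^{k}\frac{p_{V_{k-L_k}}(\xi_i)}{p_{V_{i-1}}(\xi_i)},\qquad
\hat h_n=\frac{\sum_{k=1}^nW_k\,h(U_k)}{\sum_{k=1}^nW_k}.\tag{1}
$$

The weight $W_k$ compares the last $L_k$ innovations with those of a sampler that stopped adapting at time $k-L_k$. It depends on neither $h$ nor the target density, and it can be computed after the run.

## 4. THEORETICAL RESULTS

### 4.1. *Conditions and notation*

Let $\pi$ be the target on a measurable space $\mathcal X$, and let $P_v$, $v\in\mathcal Y\subset\mathbb R^d$, be Markov kernels. We write $\|\cdot\|$ for the supremum norm and the associated operator norm, and put $\Pi f=\pi(f)$. An *algorithm* is a process $(U_n,V_n)$, adapted to a filtration $(\mathcal F_n)$ and with a fixed initial value, such that

$$
\mathbf P[U_{n+1}\in H\mid\mathcal F_n]=P_{V_n}(U_n,H),\qquad H\subseteq\mathcal X.
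$$

Put $\Delta_n=V_n-V_{n-1}$. The conditions are as follows.

**(A1)** Each $P_v$ preserves $\pi$, and $\|P_v^j-\Pi\|\le C\rho^j$ for all $v$ and $j\ge0$, with $0<\rho<1$.

**(A2)** The set $\mathcal Y$ is compact and convex with non-empty interior, and $v\mapsto P_v$ is continuously differentiable in operator norm.

**(A3)** $|\Delta_n|_\infty\le b_n$ for a deterministic sequence with $b_n\to0$ and $B_n=\sum_{k\le n}b_k\to\infty$.

**(A4)** $P_v=\int K_\xi\,p_v(\xi)\lambda(d\xi)$. Given $\mathcal F_{n-1}$, the $\mathcal F_n$-measurable pair $(\xi_n,U_n)$ has law $p_{V_{n-1}}(\xi)\lambda(d\xi)K_\xi(U_{n-1},\cdot)$. The densities are positive, and $|\log p_v(\xi)-\log p_w(\xi)|\le\ell|v-w|_\infty$.

Let $D$ be the $|\cdot|_\infty$-diameter of $\mathcal Y$, and let $\beta_r=\sup_{k>r}b_k$.

Condition (A1) is the simultaneous uniform ergodicity on which RBR's proof rests. Condition (A3) is their (C7), without monotonicity, so $b_n$ may vanish between the ends of batches. For the samplers of Section 3.1, with $\mathcal Y$ a box, $\log p_v(\xi)$ is continuously differentiable in $v$ uniformly in $\xi$. This gives (A2) and (A4). Under (A4) we have $P_v\ge e^{-\ell D}P_w$, so a Doeblin minorisation for a power of one kernel passes to all of them. For these samplers (A1) therefore holds as soon as one kernel is uniformly ergodic. We assume no continuity of the adaptation rule.

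Below, $\nabla$ is the gradient in $v$, and $C$ is a constant that does not depend on the time or the algorithm. Since $P_v^j-\Pi=(P_v-\Pi)^j$ for $j\ge1$, the product rule gives

$$
\|\nabla P_v^j\|\le Cj\rho^j.\tag{2}
$$

Fix a bounded measurable $h$. By (2), the solution $g_v=\sum_{j\ge0}(P_v^jh-\pi(h))$ of the Poisson equation is continuously differentiable in $v$ in supremum norm. It satisfies $\pi(g_v)=0$, and so $\pi(\nabla g_v)=0$. Define

$$
\tau(h)=\max_{v}\sum_{j\ge1}\pi\big(|\nabla P_v^jh|_1\big),\qquad \tau=\sup_{H\subseteq\mathcal X}\tau(1_H),
$$

$$
\kappa=\inf_{\phi\in C^1(\mathcal Y)}\ \max_{v}\ \pi\big(|\nabla g_v-\nabla\phi(v)|_1\big),
$$

$$
\sigma^2(v)=\pi(g_v^2)-\pi\big((P_vg_v)^2\big),\qquad\bar\sigma=\max_v\sigma(v).
$$

Let $S_n=\sum_{k=1}^n(h(U_k)-\pi(h))$. The identity $h-\pi(h)=g_v-P_vg_v$ yields the standard decomposition

$$
S_n=M_n+A_n+P_{V_0}g_{V_0}(U_0)-P_{V_n}g_{V_n}(U_n),\tag{3}
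$$

where

$$
M_n=\sum_{k=1}^n\big[g_{V_{k-1}}(U_k)-P_{V_{k-1}}g_{V_{k-1}}(U_{k-1})\big],\qquad
A_n=\sum_{k=1}^n\big(g_{V_k}-g_{V_{k-1}}\big)(U_k).
$$

Here $M_n$ is a martingale with bounded increments, and $|A_n-A_{n-1}|\le C|\Delta_n|_\infty$.

### 4.2. *The error of the unweighted output*

Let $\mathcal A$ be the class of all algorithms that satisfy (A3), for the given kernels, sequence $(b_n)$ and initial value.

**Theorem 1** *Assume (A1)–(A3), and let $h$ be bounded and measurable.*

*(a) If $b_n>0$ and $b_{n+1}/b_n\to1$, then*

$$
\sup_{\mathcal A}\,\sup_{H\subseteq\mathcal X}\big|\mathbf P(U_n\in H)-\pi(H)\big|=(\tau+o(1))\,b_n,
\qquad
\sup_{\mathcal A}\big|\mathbf Eh(U_n)-\pi(h)\big|=(\tau(h)+o(1))\,b_n.
$$

*(b) $\ \sup_{\mathcal A}|\mathbf ES_n|=(\kappa+o(1))\,B_n$.*

*(c) Every algorithm in $\mathcal A$ satisfies, almost surely,*

$$
|S_n|\le(\kappa+o(1))\,B_n+(\bar\sigma+o(1))\sqrt{2n\log\log n}.
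$$

*One algorithm in $\mathcal A$ has $S_n=(\kappa+o(1))B_n+O(\sqrt{n\log\log n})$ almost surely. Another has $\limsup S_n/\sqrt{2n\log\log n}=\bar\sigma$ almost surely.*

*Proof.* **Step 1: a perturbation identity.** For bounded $f$ and $1\le k\le n$, the conditional mean of $P^{n-k}_{V_{k-1}}f(U_k)$ given $\mathcal F_{k-1}$ is $P_{V_{k-1}}^{n-k+1}f(U_{k-1})$. Telescoping gives, for $r<n$,

$$
\mathbf E[f(U_n)\mid\mathcal F_r]=P_{V_r}^{n-r}f(U_r)+\sum_{k=r+1}^{n-1}\mathbf E\big[(P_{V_k}^{n-k}-P_{V_{k-1}}^{n-k})f(U_k)\bigm|\mathcal F_r\big].\tag{4}
$$

By (A1), (2) and the convexity of $\mathcal Y$,

$$
\big|\mathbf E[f(U_n)\mid\mathcal F_r]-\pi(f)\big|\le C\|f\|\,(\rho^{n-r}+\beta_r).\tag{5}
$$

Both statements remain true when $f$ depends measurably on $V_r$.

**Step 2: proof of (a).** We may take $\|h\|\le1$. The estimates in this step are uniform over such $h$ and over $\mathcal A$. Choose $\theta>1$ with $\theta\rho<1$. The assumption on $(b_n)$ gives $b_{n-j}\le C\theta^jb_n$ for $0\le j<n$, and in particular $\rho^n=o(b_n)$.

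Fix $J$ and apply (4) from time $0$. By (2), the terms with $n-k>J$ contribute at most $\epsilon_Jb_n$, where $\epsilon_J=C\sum_{j>J}j(\theta\rho)^j$. Put $r=n-2J$. In the remaining terms, $V_{k-1}$ and $V_k$ are within $2J\beta_r=o(1)$ of $V_r$. Uniform continuity of the derivative therefore gives

$$
\mathbf Eh(U_n)-\pi(h)=\sum_{j=1}^J\mathbf E\big[\Delta_{n-j}\cdot\nabla P^j_{V_r}h(U_{n-j})\big]+O(\epsilon_Jb_n)+o(b_n).\tag{6}
$$

The $j$th term is at most $b_{n-j}\mathbf E|\nabla P^j_{V_r}h(U_{n-j})|_1$ in absolute value. Since $n-j-r\ge J$, (5) shows that

$$
\mathbf E\big|\nabla P^j_{V_r}h(U_{n-j})\big|_1=\mathbf E\,\pi\big(|\nabla P^j_{V_r}h|_1\big)+O\big(j\rho^j(\rho^J+\beta_r)\big).\tag{7}
$$

Summing over $j$, and letting $n\to\infty$ and then $J\to\infty$, proves both upper bounds.

For the lower bound, take an interior point $v$ that attains $\tau(h)$ to within $\epsilon$. Because $B_n\to\infty$, an algorithm can move to $v$ in a bounded number of steps. Let it stay there up to time $n-J-1$ and then use

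$$
\Delta_{n-j}=b_{n-j}\operatorname{sgn}\nabla P_v^jh(U_{n-j}),\qquad j=J,\dots,1,
$$

with signs taken componentwise. For large $n$ the parameter stays in $\mathcal Y$. The $j$th term of (6) now equals $b_{n-j}$ times the left side of (7), with $V_r=v$. Letting $n\to\infty$, $J\to\infty$ and $\epsilon\to0$ gives the lower bound for $h$. Applying it to $1_H$, with $\tau(1_H)$ close to $\tau$, completes (a).

**Step 3: averaging.** Let $F(x,v)$ be bounded and measurable, with $v\mapsto F(\cdot,v)$ continuous in supremum norm. Put $\tilde F_k=F(U_k,V_k)-\pi(F(\cdot,V_k))$, and let $(a_k)$ be a bounded deterministic non-negative sequence. We claim that for each $\epsilon>0$ there are $r_0$ and $C_\epsilon$ such that, for all algorithms in $\mathcal A$ and all $r'>r\ge r_0$,

$$
\mathbf E\Big[\max_{r<l\le r'}\Big|\sum_{k=r+1}^la_k\tilde F_k\Big|\Bigm|\mathcal F_r\Big]\le\epsilon\sum_{k=r+1}^{r'}a_k+C_\epsilon\max_{r<k\le r'}a_k.\tag{8}
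$$

We also claim that, if $\sum a_k=\infty$, then

$$
\sum_{k\le n}a_k\tilde F_k=o\Big(\sum_{k\le n}a_k\Big)\quad\text{almost surely.}\tag{9}
$$

For a lag $L$, set $\zeta_k=F(U_k,V_{k-L})-\mathbf E[F(U_k,V_{k-L})\mid\mathcal F_{k-L}]$. We have $|V_k-V_{k-L}|_\infty\le L\beta_{k-L}$. By (5) and uniform continuity, we can choose $L$, and then $r_0$, so that $|\tilde F_k-\zeta_k|\le\epsilon/2$ for all $k\ge r_0$. Along each residue class modulo $L$, the $\zeta_k$ are bounded martingale differences.

Let $\Sigma$ and $a^*$ be the sum and the maximum on the right of (8). The terms $a_k\zeta_k$ with $k\le r+L$ contribute at most $CLa^*$. For the others, Doob's inequality in each class, followed by Cauchy–Schwarz, gives the bound $C(La^*\Sigma)^{1/2}\le\epsilon\Sigma/2+C_\epsilon a^*$. This proves (8).

For (9), note that $\sum_k a_k^2/(a_1+\dots+a_k)^2<\infty$, the sum starting at the first non-zero term. The martingale convergence theorem and Kronecker's lemma, applied in each class, give (9) with $\zeta_k$ in place of $\tilde F_k$. Since $\epsilon$ is arbitrary, (9) follows.

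**Step 4: upper bounds in (b) and (c).** Let $\phi\in C^1(\mathcal Y)$. A first order expansion of each increment gives

$$
A_n-\phi(V_n)+\phi(V_0)=\sum_{k\le n}\Delta_k\cdot\big(\nabla g_{V_k}(U_k)-\nabla\phi(V_k)\big)+o(B_n),
$$

with a deterministic bound on the remainder. Put $F_\phi(x,v)=|\nabla g_v(x)-\nabla\phi(v)|_1$. As $\phi$ is bounded and $B_n\to\infty$,

$$
|A_n|\le\sum_{k\le n}b_kF_\phi(U_k,V_k)+o(B_n).\tag{10}
$$

Apply (8) and (9) with $a_k=b_k$, and take a minimising sequence of functions $\phi$. We obtain

$$
\sup_{\mathcal A}\mathbf E|A_n|\le(\kappa+o(1))B_n,\qquad\limsup|A_n|/B_n\le\kappa\quad\text{almost surely.}\tag{11}
$$

With (3), this gives the upper bound in (b).

Next apply (9) with $a_k=1$ and $F(\cdot,v)=P_v(g_v^2)-(P_vg_v)^2$. The predictable quadratic variation of $M$ then satisfies

$$
\langle M\rangle_n=\sum_{k\le n}\sigma^2(V_k)+o(n)\quad\text{almost surely.}\tag{12}
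$$

A martingale with bounded increments converges almost surely on $\{\langle M\rangle_\infty<\infty\}$. On the complement,

$$
\limsup\ \pm M_n\big/\sqrt{2\langle M\rangle_n\log\log\langle M\rangle_n}=1
$$

almost surely (Stout, 1970; Freedman, 1975). Together with (3), (11) and (12), this proves the inequality in (c). The algorithm that moves to a maximiser of $\sigma$ and stays there has $A_n$ eventually constant and $\langle M\rangle_n/n\to\bar\sigma^2$. It proves the last assertion of (c).

**Step 5: the dual description of $\kappa$.** A *route* of duration $T$ consists of a starting point $\gamma_0$ and measurable functions $e_t:\mathcal X\to[-1,1]^d$, $0\le t<T$. We require $t\mapsto e_t$ to be constant on each of finitely many intervals, and the path

$$
\gamma_t=\gamma_0+\int_0^t\pi(e_s)\,ds,\qquad0\le t\le T,
$$

to lie in the interior of $\mathcal Y$. The *gain* of the route is

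$$
G=\int_0^T\pi\big(e_t\cdot\nabla g_{\gamma_t}\big)\,dt.
$$

We claim that for every $c<\kappa$ there are arbitrarily long routes with $G\ge cT$. Since $|G|\le CT$, it suffices to show that $G-cT$ is unbounded above.

Suppose that it is bounded above. For interior $v$, let $\psi(v)$ be the supremum of $G-cT$ over routes starting at $v$, including the empty route. The segment from $v$ to another interior point $w$ is a route of duration $|w-v|_\infty$, with $e_t$ a constant vector. Its gain is zero, because $\pi(\nabla g_{\gamma_t})=0$. Concatenation gives $\psi(v)\ge\psi(w)-|c|\,|w-v|_\infty$. Thus $\psi$ is Lipschitz, and so differentiable almost everywhere.

Let $v$ be a point of differentiability. For any measurable $e:\mathcal X\to[-1,1]^d$ and small $t>0$, concatenation also gives

$$
\psi(v)\ge\int_0^t\pi\big(e\cdot\nabla g_{v+s\pi(e)}\big)\,ds-ct+\psi\big(v+t\pi(e)\big).
$$

Subtract $\psi(v)$, divide by $t$ and let $t\to0$. This gives $\pi\big(e\cdot(\nabla g_v+\nabla\psi(v))\big)\le c$. Taking $e=\operatorname{sgn}(\nabla g_v+\nabla\psi(v))$, we find

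$$
\pi\big(|\nabla g_v+\nabla\psi(v)|_1\big)\le c\quad\text{for almost every }v.\tag{13}
$$

Let $Y$ be a random vector with a smooth density, compactly supported in the interior of $\mathcal Y$. For $0<\delta<1$, put

$$
Y_v=(1-\delta)v+\delta Y,\qquad\phi(v)=-(1-\delta)^{-1}\,\mathbf E\psi(Y_v).
$$

For every $v\in\mathcal Y$, the point $Y_v$ is interior, has a density, and lies within $\delta D$ of $v$. Moreover $\phi\in C^1(\mathcal Y)$, with $\nabla\phi(v)=-\mathbf E\nabla\psi(Y_v)$. Jensen's inequality and (13) give

$$
\pi\big(|\nabla g_v-\nabla\phi(v)|_1\big)\le c+\sup_{|w-w'|_\infty\le\delta D}\pi\big(|\nabla g_w-\nabla g_{w'}|_1\big).
$$

Letting $\delta\to0$ yields $\kappa\le c$, a contradiction. The claim is proved.

**Step 6: an algorithm that attains $\kappa$.** Fix a route. A *cycle* starting at a deterministic time $r$ has two phases. Let $r'$ be the first time with $B_{r'}-B_r\ge D$, and let $r''$ be the first time with $B_{r''}-B_{r'}\ge T$.

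During $(r,r']$, the parameter moves straight towards $\gamma_0$ as fast as (A3) allows, and stops there. Thus $V_{r'}=\gamma_0$ and $|A_{r'}-A_r|\le CD$. During $(r',r'']$, put $t_k=B_{k-1}-B_{r'}$ and

$$
\Delta_k=\min\big\{b_k,\ \operatorname{dist}_\infty(V_{k-1},\mathcal Y^c)\big\}\,e_{t_k}(U_k).
$$

This keeps the parameter in $\mathcal Y$ and respects (A3).

Let $r\to\infty$. The limits in this paragraph are in conditional probability given $\mathcal F_r$, uniformly over the behaviour of the algorithm up to time $r$. Apply (8) to the components of $e_t$, on each of the finitely many stretches where $e_{t_k}$ is fixed. Since $\sum_{k=r'+1}^l b_k\pi(e_{t_k})$ is a Riemann sum for $\gamma_{t_l}-\gamma_0$,

$$
\max_{r'<l\le r''}\Big|\gamma_0+\sum_{k=r'+1}^lb_ke_{t_k}(U_k)-\gamma_{t_l}\Big|_\infty\to0.
$$

The path $\gamma$ is at positive distance from $\mathcal Y^c$. By induction on $k$, with probability tending to one no step is shortened by the minimum. Hence $\max_k|V_k-\gamma_{t_k}|_\infty\to0$. Apply (8) again, now with $F(x,v)=e_t(x)\cdot\nabla g_v(x)$. Up to terms tending to zero, $A_{r''}-A_{r'}$ equals each of

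$$
\sum_{k=r'+1}^{r''}b_k\,e_{t_k}(U_k)\cdot\nabla g_{V_k}(U_k),\qquad
\sum_{k=r'+1}^{r''}b_k\,\pi\big(e_{t_k}\cdot\nabla g_{V_k}\big),\qquad G.
$$

All these variables are bounded, so

$$
\mathbf E[A_{r''}-A_r\mid\mathcal F_r]\ge G-CD-o(1),\tag{14}
$$

where the $o(1)$ is deterministic and $C$ does not depend on the route.

By Step 5, choose routes with durations $T_i\ge i$ and gains $G_i\ge(\kappa-1/i)T_i$. Run cycles one after another, using route $i(r)$ for a cycle that starts at time $r$. Let $i(r)\to\infty$ so slowly that, for large $r$, the $o(1)$ in (14) is at most $1$ and $T_{i(r)}\le B_r^{1/2}$.

The starting times $r_m$ of the cycles are deterministic. Put $\Lambda_m=B_{r_{m+1}}-B_{r_m}$ and $X_m=A_{r_{m+1}}-A_{r_m}$. For large $m$,

$$
|X_m|\le C\Lambda_m,\qquad\mathbf E[X_m\mid\mathcal F_{r_m}]\ge(\kappa-o(1))\Lambda_m,\qquad\Lambda_m\le CB_{r_m}^{1/2}.
$$

It follows that $\sum_m\Lambda_m^2/B_{r_{m+1}}^2\le C\sum_m\Lambda_m/B_{r_{m+1}}^{3/2}<\infty$. The martingale convergence theorem and Kronecker's lemma give $\liminf A_{r_m}/B_{r_m}\ge\kappa$ almost surely. The same holds between the times $r_m$, because $\Lambda_m=o(B_{r_m})$. In view of (11),

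$$
A_n/B_n\to\kappa\quad\text{almost surely.}\tag{15}
$$

With (3) and the bound on $M_n$ in Step 4, this gives the remaining assertion of (c). Since $|A_n|\le CB_n$, bounded convergence gives the lower bound in (b). □

The constants are unchanged if, as in RBR's (C6), only continuous rules are allowed on a metric space $\mathcal X$ with its Borel sets. Indeed, the signs in Step 2 and the functions $e_t$ in Step 6 can be replaced by continuous functions that are close in $L^1(\pi)$. This changes each path and gain arbitrarily little, and the rules are then continuous.

It is easy to tell when $\kappa$ vanishes. Let $\kappa_0=\max_v\min_{c\in\mathbb R^d}\pi(|\nabla g_v-c|_1)$. Since $\pi(\nabla g_v)=0$, we have $|c|_1\le\pi(|\nabla g_v-c|_1)$. Therefore

$$
\tfrac12\max_v\pi(|\nabla g_v|_1)\le\kappa_0\le\kappa\le\max_v\pi(|\nabla g_v|_1)\le\tau(h).\tag{16}
$$

So $\kappa>0$ unless $g_v$ is the same element of $L^1(\pi)$ for all $v$.

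Suppose now that $\kappa>0$ and that $B_n$ is not $o(\sqrt n)$. Along a subsequence, $B_n/\sqrt n\to c\in(0,\infty]$. For the algorithm in (15), $S_n/\sqrt n$ then diverges in probability if $c=\infty$. If $c<\infty$, it is bounded in $L^2$ and its mean tends to $\kappa c$. In neither case can it have a centred normal limit. The known condition $B_n=o(\sqrt n)$ is thus necessary, for every such family of kernels, if the plain average is to obey a centred central limit theorem under all rules.

### 4.3. *The error of the weighted output*

**Theorem 2** *Assume (A1), (A2) and (A4). Let $h$ be bounded and measurable, and define $W_k$ and $\hat h_n$ by (1).*

*(a) For every algorithm and all lags, $\mathbf EW_n=1$ and*

$$
\sup_{H\subseteq\mathcal X}\big|\mathbf E[W_n1_H(U_n)]-\pi(H)\big|\le C\rho^{L_n}.
$$

*(b) Assume also (A3), and suppose that*

$$
L_k/\log k\to\infty,\qquad L_k^{3/2}\beta_{k-L_k}\to0.\tag{17}
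$$

*Such lags exist whenever $b_n=o((\log n)^{-3/2})$. Then*

$$
\sqrt n\,\big(\hat h_n-\pi(h)\big)=M_n/\sqrt n+o_{\mathbf P}(1)=O_{\mathbf P}(1).
$$

*If $n^{-1}\sum_{k\le n}\sigma^2(V_k)$ tends in probability to a constant $s^2$, the left side converges in law to $N(0,s^2)$.*

*(c) Without (A3), suitable logarithmic lags give $\hat h_n-\pi(h)=O_{\mathbf P}(n^{-\alpha})$, where $\alpha=\log(1/\rho)/(\ell D+2\log(1/\rho))$.*

*Proof.* Write $r_k=k-L_k$ and $\bar h=h-\pi(h)$. For $r_k\le j\le k$, let $W_{k,j}$ be the product in (1) taken over $r_k<i\le j$, and put

$$
N_{k,j}=W_{k,j}\,P_{V_{r_k}}^{k-j}\bar h(U_j).
$$

By (A4), the $j$th factor of the weight changes the conditional density of $\xi_j$ from $p_{V_{j-1}}$ to $p_{V_{r_k}}$. Hence $W_{k,j}$ and $N_{k,j}$ are martingales in $j$. Moreover $W_{k,r_k}=1$, $N_{k,k}=W_k\bar h(U_k)$ and $|N_{k,r_k}|\le C\|h\|\rho^{L_k}$. Taking $h=1_H$ proves (a).

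Put $d_{k,j}=N_{k,j}-N_{k,j-1}$ for $r_k<j\le k$, and $d_{k,j}=0$ otherwise. Interchanging the order of summation,

$$
\sum_{k\le n}W_k\bar h(U_k)=\sum_{k\le n}N_{k,r_k}+\sum_{j\le n}\ \sum_{k=j}^nd_{k,j}.\tag{18}
$$

The inner sums are martingale differences in $j$. Writing $\|\cdot\|_2$ for the $L^2(\mathbf P)$ norm, (A1) gives

$$
\|d_{k,j}\|_2\le C\rho^{k-j}\|W_k\|_2.\tag{19}
$$

We now prove (b). Each factor of $W_k$ has conditional mean one. Its logarithm is bounded in absolute value by $\ell\delta_k$, where $\delta_k=\min\{D,L_k\beta_{r_k}\}$. Its conditional second moment is therefore at most $1+(e^{\ell\delta_k}-1)^2\le1+C\delta_k^2$. By (17),

$$
\max_j\|W_{k,j}-1\|_2^2\le\exp\big(CL_k^3\beta_{r_k}^2\big)-1\to0.\tag{20}
$$

In particular, $n^{-1}\sum_{k\le n}W_k\to1$ in $L^2$. For $k\ge j$, define

$$
d^0_{k,j}=P_{V_{j-1}}^{k-j}\bar h(U_j)-P_{V_{j-1}}^{k-j+1}\bar h(U_{j-1}).
$$

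Then $|d^0_{k,j}|\le C\rho^{k-j}$ and $\sum_{k\ge j}d^0_{k,j}=M_j-M_{j-1}$.

Fix $i\ge0$, and let $j\to\infty$ with $k=j+i$. Eventually $r_k<j$, and $|V_{r_k}-V_{j-1}|_\infty\le\delta_k\to0$. With (2) and (20), this gives $\|d_{j+i,j}-d^0_{j+i,j}\|_2\to0$. By (19) and dominated convergence, $\eta_j=\sum_{k\ge j}\|d_{k,j}-d^0_{k,j}\|_2\to0$. Also

$$
\Big\|\sum_{k=j}^nd_{k,j}-(M_j-M_{j-1})\Big\|_2\le\eta_j+C\rho^{n-j}.
$$

The variables on the left are orthogonal for different $j$. So the double sum in (18) differs from $M_n$ by $o(\sqrt n)$ in $L^2$. The first sum in (18) is bounded, because (17) implies $\sum_k\rho^{L_k}<\infty$. Dividing by $\sum_{k\le n}W_k$, and using $\mathbf EM_n^2\le Cn$, gives the stated expansion.

Under the further hypothesis, (12) gives $\langle M\rangle_n/n\to s^2$ in probability. For a martingale with bounded increments, this implies that $M_n/\sqrt n$ converges in law to $N(0,s^2)$ (Hall and Heyde, 1980, Corollary 3.1).

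If $b_n=o((\log n)^{-3/2})$, the same is true of $\beta_n$. Take $L_k=\min\{k,\lfloor\omega_k\log k\rfloor\}$, where $\omega_k\le\log k$ tends to infinity so slowly that $(\omega_k\log k)^{3/2}\beta_{\lfloor k/2\rfloor}\to0$. Then (17) holds, and (b) is proved.

For (c), each factor of the weight is at most $e^{\ell D}$, so $\|W_k\|_2^2\le e^{\ell DL_k}$. Take $L_k=\min\{k,\lfloor a\log k\rfloor\}$ with $a=1/(\ell D+2\log(1/\rho))$. By (18), (19) and orthogonality,

$$
\Big\|\frac1n\sum_{k\le n}W_k\bar h(U_k)\Big\|_2\le\frac Cn\sum_{k\le n}\rho^{L_k}+Cn^{-1/2}e^{\ell DL_n/2}=O(n^{-\alpha}).
$$

Expand $W_k-1$ in the same way into the differences $W_{k,j}-W_{k,j-1}$. Each $j$ occurs for at most $L_n$ values of $k\le n$. Hence $\|n^{-1}\sum_{k\le n}W_k-1\|_2\le CL_nn^{-\alpha}\to0$, and (c) follows. □

When $b_n=O(n^{-a})$ for some $a>0$, the choice $L_k=\lceil(\log k)^2\rceil$ satisfies (17), whatever the values of $a$, $\rho$ and $\ell$. The error in Theorem 2(a) is then smaller than every power of $n$.

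## 5. EXAMPLES

### 5.1. *Independent responses*

Let $\pi=\pi_1\otimes\dots\otimes\pi_q$. In each sweep, let the responses be selected independently, the $k$th with probability $v_k\in[\varepsilon,1/2]$, where $0<\varepsilon<1/2$. A selected response is redrawn from $\pi_k$. Take $h(x)=q^{-1}\sum_kh_k(x_k)$, with $h_k$ bounded and $\pi_k(h_k)=0$. Then

$$
P_v^jh=\frac1q\sum_k(1-v_k)^jh_k,\qquad g_v=\frac1q\sum_k\frac{h_k}{v_k}.
$$

For an upper bound on $\kappa$, take $\phi(v)=q^{-1}\sum_km_k/v_k$, where $m_k$ is a median of $h_k$. The inequality $\kappa\ge\kappa_0$ gives the matching lower bound. We obtain

$$
\tau(h)=\frac1{q\varepsilon^2}\sum_k\pi_k(|h_k|),\qquad
\kappa=\frac1{q\varepsilon^2}\sum_k\pi_k(|h_k-m_k|),\qquad
\bar\sigma^2=\frac{2-\varepsilon}{q^2\varepsilon}\sum_k\pi_k(h_k^2).
$$

For identically distributed non-constant $h_k$, the constant $\bar\sigma$ falls like $q^{-1/2}$, while $\kappa$ does not fall at all. With steps of order $n^{-1/2}$, the limiting ratio of the worst bias to $\bar\sigma/\sqrt n$ therefore grows like $\sqrt q$. It also grows like $\varepsilon^{-3/2}$ as the floor on the selection probabilities is lowered.

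### 5.2. *The worst rule need not converge*

Use (9) and (10) with linear functions $\phi(v)=c\cdot v$, for rational $c$. They show that $\limsup|A_n|/B_n\le\kappa_0$ almost surely on the event that $V_n$ converges. The following example has $\kappa>\kappa_0$, so the infimum over $\phi$ cannot be replaced by a separate minimisation at each $v$.

Let $\mathcal Y=[-1,1]^2$, and let $\pi$ be uniform on $\{1,2,3\}\times\{-1,1\}$. Put

$$
F_v(1)=v_1+2v_2-v_2^2/8,\qquad F_v(2)=2v_1+v_2+v_1v_2/4,\qquad F_v(3)=0.
$$

Let $\bar F_v$ be the mean of these three values, let $f_v=(F_v-\bar F_v)/8$, and define

$$
P_v\big((z,y),(z',y')\big)=\big(1+y'f_v(z)\big)/6.
$$

These kernels preserve $\pi$ and satisfy $P_v^2=\Pi$. For $h(z,y)=y$, we have $g_v=y+f_v(z)$.

As $z$ varies, $\partial_1F_v$ has range $2+v_2/4$ and $\partial_2F_v$ has range $2-v_2/4$. Their medians form the vector $m(v)=(1,\,1+v_1/4)$. For three equally likely numbers with range $R$ and median $m$, the mean distance from $c$ is at least $(R+|c-m|)/3$, with equality at $c=m$. Hence $\kappa_0=4/24$. Also, writing $\tilde\phi=8\phi+\bar F$,

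$$
\pi\big(|\nabla g_v-\nabla\phi(v)|_1\big)\ge\big(4+|m(v)-\nabla\tilde\phi(v)|_1\big)/24.
$$

The field $m-\nabla\tilde\phi$ has circulation $1$ around the boundary of $\mathcal Y$, which has length $8$. Its norm is therefore at least $1/8$ somewhere. Thus $\kappa\ge11/64>1/6=\kappa_0$. For these kernels, the parameter of any algorithm that satisfies (15) almost surely fails to converge.

## 6. DISCUSSION

For smooth, uniformly ergodic families, we have found the leading worst-case error in each conclusion of RBR's theorem. The constants differ for a simple reason. To bias a single draw, a rule may push the parameter freely during the last few steps. To bias a long average, it must keep pushing while the parameter stays in a bounded set, and the function $\phi$ accounts for that constraint.

Under the conditions of Theorem 2(b), the difference between the plain and weighted averages is $A_n/n+o_{\mathbf P}(n^{-1/2})$. A single run therefore gives both a corrected estimate and a measurement of the error caused by adapting. This applies to steps of order $m^{-1/2}$, as used by RBR and by Roberts and Rosenthal (2009), for samplers that satisfy our conditions.

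The results have limits. They concern bounded functions and uniformly ergodic kernels, and they need differentiability, which RBR's qualitative theorem does not. Theorem 1 describes the worst rule, and a particular rule may do much better. We do not claim that the sum in Theorem 1(c) is sharp when its two terms are of the same order, or that the exponent $3/2$ in Theorem 2(b) is optimal. Finally, $\ell$ grows with the number of adapted components, so in high dimension the weights may be slow to settle.
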